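\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{txfonts}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\calF}{\mathcal{F}}
\newcommand{\Cn}{\operatorname{Cn}}
\newcommand{\var}{\operatorname{var}}

\title[Premise bounds for fragments of s-logic]{Premise bounds for fragments of the modal logic of Reverse Mathematics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mummert, Saadaoui, and Sovine introduced s-logic to describe routine inferences in Reverse Mathematics, and gave short deductive systems for two of its fragments. We ask how far such systems extend. We consider fragments that contain $X \strictif Y$, are closed under strict negation and substitution of variables, and are generated by clauses $X_1 \land \cdots \land X_p \strictif Y_1 \lor \cdots \lor Y_q$ with $p,q \geq 1$ and finitely many other formulas. Rules must stay within the fragment and may not discharge assumptions. We show that the number of premises a complete system needs on $n$ variables is bounded, linear, polynomial and at least quadratic, or exponential, and we determine which alternative holds for each fragment. Among the fragments generated by such clauses alone, exactly four have a bound independent of~$n$. No finitely generated fragment containing $X \land Y \strictif Z$ has a finite complete system, and adding $X \strictif Y \lor Z$ to the larger of the two original fragments forces rules with exponentially many premises.
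\end{abstract}

\maketitle

\section{Introduction}

The results of Reverse Mathematics form a large network of implications and nonimplications between subsystems of second-order arithmetic. Some parts of this network follow from others for purely logical reasons. Mummert, Saadaoui, and Sovine~\cite{MSS} formalized these inferences as \emph{s-logic}. Its formulas are strict implications $A \strictif B$ and strict nonimplications $A \not\strictif B$ between propositional formulas. They singled out two fragments: $\calF_1$, in which $A$ and $B$ are variables, and $\calF_2$, in which $A$ may be a conjunction of variables. Each has a complete deductive system with three or four rule schemes. These systems never leave the fragment and never make temporary assumptions, so they can be run forward to list the consequences of a database of results.

One would like systems of the same kind for other fragments. On the one hand, $\calF_2$ allows conjunctions of every length, whereas the example that motivates it, the decomposition of $\mathsf{RT}^2_2$ into $\mathsf{SRT}^2_2$ and $\mathsf{COH}$~\cite{CJS}, needs only two conjuncts. On the other hand, $\calF_2$ has no disjunctions, although Friedman, Simpson, and Yu~\cite{FSY} found a theorem of analysis equivalent to the disjunction of weak K\"onig's lemma and $\Sigma^0_2$ induction. For this reason D'Agostino and Marcone~\cite{DM} introduced the fragment $\calF_3$, with arbitrary conjunctions on the left and arbitrary disjunctions on the right.

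We show that these three fragments are exceptional. For a fragment $\calF$, let $\rho_\calF(n)$ be the least $K$ such that the sound inferences within $\calF$ having at most $K$ premises are complete for satisfiable theories in $n$ variables. Between $\calF_1$ and $\calF_3$, this function is bounded only for $\calF_1$, $\calF_2$, the dual of $\calF_2$, and~$\calF_3$. Adding one or two forms, together with their strict negations, can change it drastically:
\begin{center}
\smallskip
\begin{tabular}{l|l|l}
Fragment & Forms added & $\rho_\calF(n)$ \\ \hline
$\calF_1$ & $X \land Y \strictif Z$ & $\Theta(n)$ \\
$\calF_1$ & $X \land Y \strictif Z$ and $X \strictif Y \lor Z$ & $\Theta(n^3)$ \\
$\calF_2$ & $X \strictif Y \land Z$ & bounded \\
$\calF_2$ & $X \lor Y \strictif Z$ & $\Theta(n)$ \\
$\calF_2$ & $X \strictif Y \lor Z$ & $2^{\Theta(n)}$
\end{tabular}
\smallskip
\end{center}
These are instances of Theorem~\ref{thm:main}, which classifies every extension of $\calF_1$ generated by formulas of $\calF_3$ and finitely many arbitrary s-formulas. In the polynomial case we find the exact degree for fragments of $\calF_3$, and upper and lower bounds on the degree in general. The lower bounds apply to every sound set of rules, effective or not, and use no hypothesis from complexity theory.

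The closest previous work is~\cite{MSS} and~\cite{DM}, neither of which gives lower bounds on rules. Our upper bounds for $\calF_1$, $\calF_2$, and $\calF_3$ themselves are routine variants of their completeness theorems. The natural deduction systems of~\cite{DM} discharge assumptions, and our lower bounds do not concern systems of that kind. Measuring an axiomatization by its number of premises is standard in database theory, as in the work of Casanova, Fagin, and Papadimitriou~\cite{CFP}. Pratt-Hartmann and Moss~\cite{PM} and Kruckman and Moss~\cite{KM} showed that particular syllogistic logics with verbs have no finite system of rules, and Pratt-Hartmann~\cite{PH} did the same for logics with counting. Kruckman and Moss observe that the existence of such a system is not monotone in the language, and they ask for a general explanation. Our classification gives one for the fragments of s-logic considered here, which have neither verbs nor counting. Its form, and the use of auxiliary variables to simulate clauses, follow Schaefer's work on satisfiability~\cite{Schaefer}. The dividing lines are different: for example, the first, third, and fourth fragments in the table all consist of Horn formulas and their strict negations.

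\section{Fragments, derivations, and premises}

In this section, we fix the definitions, state the classification, and describe the form of a derivation of a nonimplication.

We use the semantics of~\cite{MSS}. A \emph{frame} is a nonempty set of valuations of an infinite set of propositional variables. It satisfies $A \strictif B$ if $A \to B$ is true at each of its valuations, and it satisfies $A \not\strictif B$ otherwise. These two formulas are the \emph{strict negations} of each other. An s-formula $\phi$ is a \emph{strict consequence} of a set $\Gamma$ if it holds in all frames that satisfy~$\Gamma$.

We identify $A \strictif B$ with the propositional formula $A \to B$, and we identify equivalent propositional formulas. Thus every propositional formula $P$ may be regarded as an \emph{implication}, namely $\lnot P \strictif P$. We write $-P$ for its strict negation, and $\var(P)$ for the set of variables on which it depends. The symbol $\vDash$ and the word \emph{model} always refer to propositional logic.

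A \emph{clause} is a disjunction of literals; the empty clause is~$\bot$. A clause that is not a tautology has \emph{shape} $(p,q)$ if it has $p$ negative and $q$ positive literals, and its \emph{length} is $p+q$. Apart from the tautology, the implications of $\calF_1$, $\calF_2$, and $\calF_3$ are the clauses of shapes $(1,1)$, $(p,1)$, and $(p,q)$, respectively, where $p,q \geq 1$.

\begin{definition}[Fragments]
A \emph{fragment} is a set of s-formulas that contains $\calF_1$ and is closed under strict negation and under substitution of variables for variables. A fragment is \emph{tame} if there is an $r$ such that each of its implications depending on more than $r$ variables belongs to~$\calF_3$. It is \emph{finitely generated} if there is an $r$ such that none of its implications depends on more than $r$ variables.
\end{definition}

Equivalently, a tame fragment is one generated by a subset of $\calF_3$ and finitely many other formulas. For each tame fragment we fix a suitable $r \geq 2$. An implication is \emph{short} if it depends on at most $r$ variables, and \emph{long} otherwise. For a finitely generated fragment we choose $r$ so that all its implications are short. Every implication of a tame fragment is a conjunction of at most $2^r$ clauses.

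A substitution may identify variables. Hence a fragment containing a clause of shape $(p,q)$ contains all clauses of shapes $(p',q')$ with $1 \leq p' \leq p$ and $1 \leq q' \leq q$. The \emph{dual} $\calF^\partial$ of a fragment is obtained by replacing every variable by its negation. A tame fragment that is not finitely generated contains arbitrarily long clauses of $\calF_3$, and so it contains $\calF_2$ or~$\calF_2^\partial$.

\begin{definition}[Derivations]
A \emph{$K$-derivation} from $\Gamma$ in $\calF$ is a finite sequence of formulas of $\calF$, each of which is in $\Gamma$ or is a strict consequence of at most $K$ earlier formulas. We let $\rho_\calF(n)$ be the least $K$ with the following property: whenever $\Gamma \cup \{\phi\} \subseteq \calF$ involves at most $n$ variables, $\Gamma$ is satisfiable, and $\phi$ is a strict consequence of $\Gamma$, there is a $K$-derivation of $\phi$ from $\Gamma$ in~$\calF$.
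\end{definition}

Derivations may use new variables. The restriction to satisfiable theories is the one made for $\calF_1$ and $\calF_2$ in~\cite{MSS}. The function $\rho_\calF$ is nondecreasing and is unchanged by duality. All implied constants below depend only on~$\calF$.

The classification uses several standard classes of formulas. A \emph{prime implicate} of $P$ is a nontautological clause that follows from $P$ and has no proper subclause that does so. Every formula is the conjunction of its prime implicates. A formula is
\begin{itemize}
\item \emph{bijunctive} if all its prime implicates have length at most two;
\item \emph{Horn} if each prime implicate has at most one positive literal or, equivalently, if its models are closed under pointwise conjunction;
\item \emph{dual Horn} if each prime implicate has at most one negative literal;
\item \emph{IHS} (implicative hitting set, see~\cite{CKS}) if each prime implicate has shape $(0,1)$, $(1,1)$, or $(p,0)$ for some~$p$;
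\item \emph{double Horn}~\cite{EIM} if both it and its propositional negation are Horn.
\end{itemize}
A fragment has one of these properties if all its implications do. The \emph{width} of a finitely generated fragment is the least $k$ such that each of its implications is a conjunction of clauses of length at most~$k$.

\begin{theorem}[Classification]\label{thm:main}
Let $\calF$ be a tame fragment.
\begin{enumerate}
\item The function $\rho_\calF$ is bounded if and only if $\calF$ or its dual
\begin{enumerate}
\item[(a)] is bijunctive or IHS, or
\item[(b)] contains $\calF_2$ and is double Horn, or
\item[(c)] contains $\calF_3$ and has only clauses as implications.
\end{enumerate}
\item If $\rho_\calF$ is unbounded, and $\calF$ is Horn, is dual Horn, or contains $\calF_3$, then $\rho_\calF(n) = \Theta(n)$.
\item If $\calF$ is finitely generated and is not Horn, dual Horn, or bijunctive, then $\rho_\calF(n) = \Omega(n^d)$ and $\rho_\calF(n) = O(n^k)$. Here $d \geq 2$ is the greatest length of a clause belonging to $\calF$, and $k$ is the width of~$\calF$.
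\item If $\calF$ is not finitely generated, is not Horn or dual Horn, and does not contain $\calF_3$, then $\rho_\calF(n) = 2^{\Theta(n)}$.
\end{enumerate}
Every tame fragment with $\rho_\calF$ unbounded falls under exactly one of (2)--(4).
\end{theorem}

The classes in (a) and their duals are familiar from constraint satisfaction. They are the Boolean languages with a near-unanimity operation, for which local consistency implies global consistency~\cite{JCC}. We will not use that description.

\subsection{Relationship with propositional logic}

The following lemma is essentially Lemma~7 of~\cite{DM}. We include the alternative $R = \bot$, which arises because frames are nonempty.

\begin{lemma}\label{lem:prop}
Let $\Gamma$ be a satisfiable set of s-formulas, and let $\Delta$ be the set of its implications.
\begin{enumerate}
\item An implication $P$ is a strict consequence of $\Gamma$ if and only if $\Delta \vDash P$.
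\item A nonimplication $-S$ is a strict consequence of $\Gamma$ if and only if $\Delta, S \vDash R$ for some $R$ such that $-R \in \Gamma$ or $R = \bot$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both conditions are clearly sufficient. A model of $\Delta$ that falsifies $P$ may be added to a frame for $\Gamma$, giving a frame for $\Gamma \cup \{-P\}$. If each $R$ as in (2) is false at some model of $\Delta \cup \{S\}$, then these models form a frame for $\Gamma \cup \{S\}$.
\end{proof}

\subsection{Chains of implications}

By Lemma~\ref{lem:prop}, an inference can make real use of only one nonimplication. Thus a derivation must keep everything it knows about a particular counterexample in a single formula. Three of our four lower bounds exploit this. For a set $\Delta$ of implications, let $\Cn(\Delta)$ be the set of implications $L \in \calF$ with $\Delta \vDash L$.

\begin{lemma}[Chains]\label{lem:chain}
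Let $\Delta \cup \{R,S\}$ be a set of implications of $\calF$ in at most $n$ variables, with $\Delta \nvDash R$ and $\Delta, S \vDash R$. Let $K = \rho_\calF(n)$.
\begin{enumerate}
\item There are implications $S = T_0, T_1, \ldots, T_e = R$ in $\calF$ such that each $T_{j+1}$ follows from $T_j$ and at most $K$ members of $\Cn(\Delta)$.
\item Fix a finite nonempty set of \emph{test valuations}, at each of which $S$ is true and $R$ is false. Let $f(T)$ be the proportion of them at which $T$ is false. Suppose that $f(L) \leq \varepsilon$ for all $L \in \Cn(\Delta)$, and that some open subinterval of $[0,1]$ of length $\delta$ contains $f(T)$ for no implication $T \in \calF$. Then $K \varepsilon \geq \delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $\Delta \cup \{-R\}$ is satisfiable and has $-S$ as a strict consequence, so there is a $K$-derivation of $-S$ from it. Its lines are jointly satisfiable, and the implications among them are in $\Cn(\Delta)$. We show by induction that for each line $-T$ there is a chain as in (1) from $T$ to~$R$. This is trivial if $T = R$. Otherwise, apply Lemma~\ref{lem:prop}(2) to the premises of that line. We find that $T$ and at most $K$ members of $\Cn(\Delta)$ entail either $\bot$, and hence $R$, or an implication $T'$ such that $-T'$ is an earlier line. This proves~(1).

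For (2), we have $f(T_0) = 0$, $f(T_e) = 1$, and $f(T_{j+1}) \leq f(T_j) + K\varepsilon$. Some step must cross the given interval.
\end{proof}

\section{Upper bounds}

We begin with the bounds that come from deriving the conclusion in one step. Recall the method of forward chaining for a set of Horn clauses. The \emph{closure} of a set $B$ of variables is obtained by repeatedly adding $Y$ whenever $Y_1 \land \cdots \land Y_j \to Y$ is one of the clauses and $Y_1, \ldots, Y_j$ are already present; here $j$ may be~$0$. A clause $C$ whose negated variables form the set $B$ follows from the given clauses if and only if the closure of $B$ contains a positive literal of $C$ or all the variables of a given clause with no positive literal. To apply the method to a set of Horn formulas, we use their prime implicates. We also write $B$ for the conjunction of the variables in~$B$.

\begin{theorem}[One-step bounds]\label{thm:onestep}
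Let $\calF$ be tame. Then $\rho_\calF(n) \leq 2^n + 1$. If $\calF$ is finitely generated of width $k$, then $\rho_\calF(n) = O(n^k)$. If $\calF$ is Horn, then $\rho_\calF(n) = O(n)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:prop}, it is enough to bound the size of a minimal set of implications of $\calF$ in $n$ variables that entails a given $R \in \calF \cup \{\bot\}$, and then add one for a nonimplication. Each member of such a set is false at a valuation that satisfies all the others, which gives the first bound. If the width is $k$, each member entails a clause of length at most $k$ that no other member entails, which gives the second. In the Horn case, $R$ is a conjunction of at most $2^r$ clauses, and forward chaining obtains each of them from at most $n+1$ prime implicates.
\end{proof}

To do better, we use intermediate implications to summarize long arguments. In the next lemma, the clause $C$ need not belong to the fragment.

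\begin{lemma}\label{lem:cheap}
Let $\calF$ be a tame fragment that is bijunctive, or is IHS, or is Horn and contains $\calF_2$, or contains~$\calF_3$. Put $c = 2r+1$. If $\Delta$ is a finite satisfiable set of implications of $\calF$, and $C$ is a clause with $\Delta \vDash C$, then $C$ follows from at most $c$ implications that have $c$-derivations from~$\Delta$.
\end{lemma}
\begin{proof}
Call an implication \emph{derivable} if it has a $c$-derivation from~$\Delta$. We may assume that $C$ is a prime implicate of the conjunction of $\Delta$. It is not empty.

\textbf{Case 1:} $\calF$ is bijunctive. Form a directed graph on the literals, with edges from $\lnot \ell$ to $\ell'$ and from $\lnot \ell'$ to $\ell$ for each prime implicate $\ell \lor \ell'$ of a member of $\Delta$; we allow $\ell = \ell'$. Consider the literals reachable from the negations of the literals of~$C$. If these were consistent, we could alter a model of $\Delta$ to make them all true, obtaining a model of $\Delta$ that falsifies~$C$. So two of them are complementary, and the symmetry of the graph gives a path from $\lnot \ell$ to $\ell'$ for some literals $\ell, \ell'$ of~$C$.

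It is now enough to prove the following by induction on the length of a path from $a$ to~$b$: the formula $a \to b$ follows from at most three derivable implications, and it is itself derivable if $a$ and $b$ have the same sign. Paths of length zero are trivial. If the signs agree, then $a \to b$ is in $\calF_1$. It follows from three derivable implications for the path without its last edge and one member of $\Delta$ for that edge. If the signs differ, remove an edge leading from a literal with the sign of $a$ to one with the sign of~$b$. Each of the two remaining paths needs one derivable implication, and the edge needs one.

\textbf{Case 2:} $\calF$ is IHS. Let $B$ be the set of negated variables of~$C$. Each $Y$ in the closure of $B$ is reached, along prime implicates of shape $(1,1)$, from a variable $X$ that is in $B$ or follows from one member of~$\Delta$. The formula $X \to Y$ is derivable by transitivity, so $B \to Y$ follows from at most two derivable implications. All members of $\Delta$ are short, so $C$ follows from at most $2r+1$ derivable implications.

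\textbf{Case 3:} $\calF$ is Horn and contains $\calF_2$. Define $B$ as before, and suppose first that it is nonempty. Then $B \to Y$ is derivable for each $Y$ in the closure of~$B$. Indeed, if $Y$ is added because of $Y_1 \land \cdots \land Y_j \to Y$, we infer $B \land Y_1 \land \cdots \land Y_j \to Y$ from one member of $\Delta$, and remove the $Y_i$ one at a time using $B \to Y_i$. A member of $\Delta$ that has a prime implicate with no positive literal is short. Hence $C$ follows from at most $r+1$ derivable implications.

If $B$ is empty, then $C$ is a variable $Y$. The all-false valuation falsifies some $P \in \Delta$, which must be short. The formulas $X \to Y$ for $X \in \var(P)$ are derivable by the previous paragraph, and together with $P$ they entail~$Y$.

\textbf{Case 4:} $\calF$ contains $\calF_3$. Suppose that $C$ has literals of both signs. Every nontautological clause $C'$ that extends $C$ and uses only variables of $\Delta$ is derivable, by downward induction on its length. If $C'$ uses all these variables, it follows from one member of~$\Delta$. Otherwise, it follows from $C' \lor X$ and $C' \lor \lnot X$ for a missing variable~$X$.

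If $C$ has only negative literals, the all-true valuation falsifies some short $P \in \Delta$. The clauses $C \lor X$ for $X \in \var(P)$ are derivable, and together with $P$ they entail~$C$. The case of only positive literals is dual.
\end{proof}

\begin{theorem}[Completeness]\label{thm:upper}
Let $\calF$ be tame. If $\calF$ satisfies (a), (b), or (c) of Theorem~\ref{thm:main}, then $\rho_\calF$ is bounded. If $\calF$ contains $\calF_3$, then $\rho_\calF(n) = O(n)$.
\end{theorem}
\begin{proof}
Let $\phi$ be a strict consequence of a satisfiable set $\Gamma$, all in $n$ variables, and let $\Delta$ be the set of implications in~$\Gamma$. If $\phi$ is an implication, Lemma~\ref{lem:cheap} gives a $2^r c$-derivation of it. So let $\phi = -S$, and take $R$ as in Lemma~\ref{lem:prop}(2). Note that $\Delta \nvDash R$. Lemma~\ref{lem:cheap} has the following consequence.
\begin{itemize}
\item[($*$)] If $\Delta \vDash T' \to T$, and $T' \to T$ is a conjunction of $j$ clauses, then $-T'$ is a strict consequence of $-T$ and at most $jc$ derivable implications.
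\end{itemize}
When $T = \bot$, the premise $-T$ holds in every frame and can be omitted. The formula $S \to R$ is a conjunction of at most $4^r$ clauses if $S$ is short, and of at most $2^r n$ clauses if $S$ is long. This proves the linear bound. It also settles (a), where every implication is short. It remains to treat a long $S$ under (b) and~(c).

\textbf{Case 1:} (b) holds. Write $S$ as $Y_1 \land \cdots \land Y_j \to Z$. Because $\calF$ is double Horn, among the assignments to the $n$ variables there is a least model $w$ of $\Delta$ that falsifies~$R$. Let $A$ be the set of variables of $R$ that are true at~$w$. The least model of $\Delta \cup A$ lies below $w$, so it agrees with $w$ on $\var(R)$, and therefore equals~$w$. Since $w$ falsifies $S$, we have $\Delta \vDash A \to Y_i$ for each~$i$.

For $1 \leq i \leq j$, let $S_i$ be $A \land Y_1 \land \cdots \land Y_i \to Z$, which is in~$\calF_2$. A model of $\Delta$ that falsifies $R$ lies above $w$ and falsifies $S$. Thus $\Delta \vDash S_1 \to R$. If $R$ is short, this formula is a conjunction of at most $(r+2)2^r$ clauses. If $R$ is long, then $A$ is its set of negated variables, and two clauses suffice. Also $S_{i+1} \to S_i$ is the single clause $S_i \lor Y_{i+1}$, which follows from~$\Delta$. By ($*$), we can derive $-S_1, \ldots, -S_j$ in turn with boundedly many premises. Finally, $-S$ follows from~$-S_j$.

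\textbf{Case 2:} (c) holds. Write $S$ as $\ell_1 \lor \cdots \lor \ell_j$, where $\ell_1$ and $\ell_2$ have opposite signs. For $2 \leq i \leq j$, the clause $S_i = R \lor \ell_1 \lor \cdots \lor \ell_i$ is in~$\calF_3$. Since $\Delta \vDash \ell_i \to R$ for each $i$, the formulas $S_2 \to R$ and $S_{i+1} \to S_i$ follow from~$\Delta$. Each is a conjunction of at most two clauses. We derive $-S_2, \ldots, -S_j$ by ($*$), and then~$-S$.
\end{proof}

\section{Lower bounds}

In this section, we construct theories with a consequence that cannot be reached in small steps. Whenever we define a valuation, variables that play no part in the construction are taken to be false.

\subsection{Simulating clauses}

A fragment may be able to simulate a clause that it does not contain. We need a simulation in which the auxiliary variables reveal only one true literal of the clause.

\begin{definition}[Gadgets]
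Let $C$ be a nonempty, nontautological clause. A \emph{gadget} for $C$ is a finite set $G$ of implications of $\calF$, in the variables of $C$ and some \emph{private} variables, together with an assignment $g_\ell$ to the private variables for each literal $\ell$ of $C$, such that:
\begin{enumerate}
\item $G \vDash C$.
\item Every valuation that extends $g_\ell$ and satisfies $\ell$ is a model of~$G$.
\end{enumerate}
A clause is \emph{available} if it has a gadget.
\end{definition}

Availability depends only on shape. We fix one gadget for each available shape, and each use of it has its own new private variables. Variables that are not private are called \emph{public}. We name two hypotheses on a fragment:
\begin{itemize}
\item[(H)] $\calF$ is Horn and is not IHS.
\item[(G)] $\calF$ is not Horn, dual Horn, or bijunctive.
\end{itemize}

\begin{lemma}\label{lem:avail}
Let $R$ be a satisfiable implication of a fragment~$\calF$.
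\begin{enumerate}
\item If $R$ is false at the all-true valuation, then $(1,0)$ is available. If it is false at the all-false valuation, then $(0,1)$ is available.
\item Under (H), all shapes $(p,1)$ with $p \geq 1$ are available, as is every nontautological Horn clause that follows from~$R$.
\item Under (G), all shapes $(p,q)$ with $p,q \geq 1$ are available, as is every nontautological clause that follows from~$R$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use three constructions. First, a nonempty prime implicate $C$ of an implication $P \in \calF$ is available. Take a copy $P'$ of $P$ on private variables, and for each literal $\ell$ of $C$ add $\ell' \to \ell$, where $\ell'$ is the copy of~$\ell$. These added formulas are in~$\calF_1$. Because $C$ is prime, $P'$ has a model at which $\ell'$ is the only true literal of the copy of $C$, and we take this model as~$g_\ell$.

Second, a nonzero entry of an available shape can be lowered to any smaller nonzero value, by identifying variables of the same sign.

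Third, gadgets for $C \lor X$ and $\lnot X \lor D$ that share only the variable $X$ combine into a gadget for $C \lor D$, if this clause is nonempty. We make $X$ private. For a literal $\ell$ of $C$, we make $X$ false and use $g_\ell$ and $g_{\lnot X}$; literals of $D$ are treated symmetrically. Thus the shapes $(p,q+1)$ and $(p'+1,q')$ yield $(p+p',q+q')$.

Part (1) follows from the first two constructions. Under (H) they give $(2,1)$, and the third then gives every $(p,1)$ with $p \geq 2$. The shape $(1,1)$ is always available.

Under (G), some prime implicate has length at least three, and by duality we may assume that it has at least two negative literals. So $(2,1)$ or $(3,0)$ is available. Because $\calF$ is not Horn, $(0,2)$ or $(1,2)$ is available. Combining either of these with $(3,0)$ gives $(2,1)$ or $(3,1)$, so $(2,1)$ is available in every case. Combining $(0,2)$ with $(2,1)$ gives $(1,2)$, so this is also available in every case. From $(2,1)$ and $(1,2)$ we obtain all $(p,1)$ and $(1,q)$, and then all~$(p,q)$.

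It remains to consider a consequence of $R$ whose literals all have the same sign. If its shape is $(p,0)$, then $(1,0)$ is available by (1), and we combine it with $(p,1)$. If its shape is $(0,q)$, then $(0,1)$ is available. In (2) we have $q = 1$, and in (3) we combine $(0,1)$ with~$(1,q)$.
\end{proof}

\subsection{Extensions of $\calF_2$}

Our first construction is a proof by cases in which no formula of the fragment can summarize many of the cases.

\begin{theorem}[Exponential lower bound]\label{thm:exp}
Suppose that $\calF$ is tame, contains $\calF_2$, is not Horn, and does not contain~$\calF_3$. Then $\rho_\calF(n) = 2^{\Omega(n)}$.
\end{theorem}
\begin{proof}
Let $q \geq 1$ be greatest such that $\calF$ contains the clauses of shape $(p,q)$ for every $p \geq 1$. Choose $p > r$ such that $\calF$ omits the shape $(p,q+1)$. Then a clause of $\calF$ with at least $p$ negative literals has at most $q$ positive ones. Hypothesis (G) holds, so the shape $(1,2)$ is available.

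Let $A$ be $X_1 \land \cdots \land X_p$. For $\alpha \in \{0,1\}^m$, let $c(\alpha) \in \{0, \ldots, q\}$ be the residue of $\sum_i \alpha_i$ modulo $q+1$. Let $\Delta$ consist of gadgets for the clauses $X_0 \to Y_{i,0} \lor Y_{i,1}$, for $1 \leq i \leq m$, and the $2^m$ formulas
\[
A \land Y_{1,\alpha_1} \land \cdots \land Y_{m,\alpha_m} \to Z_{c(\alpha)}.
\]
Let $R$ be $X_0 \land A \to Z_1 \lor \cdots \lor Z_q$, and let $S$ be $Z_0 \to Z_1$. There are $O(m)$ variables, and $\Delta, S \vDash R$.

The test valuation $w_\alpha$ makes $X_0, \ldots, X_p$ and each $Y_{i,\alpha_i}$ true, and the other public variables false. On the $i$th gadget it uses the assignment for the literal $Y_{i,\alpha_i}$. It satisfies $S$ and falsifies~$R$. It becomes a model of $\Delta$ if we make any one of $X_1, \ldots, X_p$ false, or if we make $Z_{c(\alpha)}$ true. The latter change, with $c(\alpha) = 0$, shows that $\Delta \nvDash R$.

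The value of each variable at $w_\alpha$ depends on at most one coordinate of~$\alpha$. Thus the set of $\alpha$ at which a clause is false is empty or is a subcube of $\{0,1\}^m$, and the corresponding set for a short formula is determined by at most $r$ coordinates. Consequently, no implication $T \in \calF$ has $1 - 2^{-r} < f(T) < 1$.

Suppose that $L \in \Cn(\Delta)$ is false at~$w_\alpha$. Each of the changes just described makes $L$ true. So $L$ depends on $X_1, \ldots, X_p$, and is therefore a clause. It contains the literals $\lnot X_1, \ldots, \lnot X_p$ and~$Z_{c(\alpha)}$. It has at most $q$ positive literals, so $c$ takes at most $q$ values on the subcube where $L$ is false. But $c$ takes all $q+1$ values on every subcube of dimension at least~$q$. Hence $f(L) \leq 2^{q-1-m}$, and Lemma~\ref{lem:chain}(2) gives $K \geq 2^{m-q-r+1}$.
\end{proof}

The next construction applies when a nonimplication describes two kinds of counterexample that no single clause can describe together.

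\begin{theorem}[Linear lower bound for long clauses]\label{thm:linlong}
Let $\calF$ be tame. Suppose either that $\calF$ contains $\calF_2$ and is Horn but not double Horn, or that $\calF$ contains $\calF_3$ and has an implication that is not a clause. Then $\rho_\calF(n) = \Omega(n)$.
\end{theorem}
\begin{proof}
Let $R \in \calF$ fail to be double Horn in the first case, and fail to be a clause in the second. Then $R$ is short. There are assignments $s,t,u$ to $V = \var(R)$ such that $s$ and $t$ falsify $R$, $u$ satisfies $R$, and $u$ agrees with $s$ and $t$ wherever they agree with each other. In the first case we choose them with $u = s \land t$. In the second case, suppose there were no such triple. Then the set of assignments falsifying $R$ would be closed under changing any one coordinate that is not constant on that set. It would thus be empty or a subcube, and $R$ would be a clause.

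Take new variables $X$, $Z$, and $Y_1, \ldots, Y_N$, where $N > r$. Let $H_i$ consist of six assignments to $V \cup \{X,Z,Y_i\}$. Two are the constant assignments. The other four make $X$ true and $Z$ false, and give to $(V,Y_i)$ the values
\[
(s,\text{true}), \quad (t,\text{true}), \quad (u,\text{true}), \quad (u,\text{false}).
\]
Since $H_i$ contains both constant assignments, it is the set of models of some clauses of~$\calF_3$. In the first case it is closed under conjunction, so these clauses may be taken in~$\calF_2$. Let $\Delta$ consist of these clauses for all $i$, a gadget for $X$ if $R$ is false at the all-false valuation, and a gadget for $\lnot Z$ if $R$ is false at the all-true valuation. The gadgets exist by Lemma~\ref{lem:avail}(1).

Let $S$ be $Y_1 \land \cdots \land Y_N \to Z$. A model of $\Delta$ that falsifies $R$ cannot be constant on $V \cup \{X,Z\}$. So it extends $s$ or $t$, makes every $Y_i$ true, and makes $Z$ false. Thus $\Delta, S \vDash R$.

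For $v \in \{s,t,u\}$, let $v^0$ extend $v$ by making $X$ and all the $Y_i$ true and $Z$ false, and by using $g_X$ and $g_{\lnot Z}$ on any gadgets. For $1 \leq i \leq N$, let $v^i$ be the result of changing $Y_i$ to false. Then $s^0$ and $t^0$ are models of $\Delta$ that falsify $R$, and $u^1, \ldots, u^N$ are models of $\Delta \cup \{S\}$. Hence every member of a chain given by Lemma~\ref{lem:chain}(1) is false at $s^0$ and $t^0$, and true at $u^1, \ldots, u^N$.

Since $S$ is long and $R$ is short, there is a $j$ with $T_j$ long and $T_{j+1}$ short. The clause $T_j$ is false at $s^0$ and $t^0$, and therefore at~$u^0$. It is true at $u^i$, so it contains $\lnot Y_i$. Thus $T_j$ is true at all of $s^1, \ldots, s^N$, while $T_{j+1}$ is false at $N-r$ or more of them.

A member of $\Cn(\Delta)$ is true at~$s^0$. If it is short, it is false at no more than $r$ of the~$s^i$. If it is a clause and is false at $s^i$, it contains $Y_i$ and is true at all the others. Therefore $Kr \geq N - r$. The construction has $N + O(1)$ variables.
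\end{proof}

\subsection{Finitely generated fragments}

For a finitely generated fragment, we begin with a formula that uses the full width. We then arrange that any useful intermediate result would need at least one more literal.

\begin{lemma}\label{lem:crit}
Suppose that $\calF$ is finitely generated, has width $k$, and satisfies (H) or~(G). There are an implication $R \in \calF$, an assignment $t$ to $V = \var(R)$, a prime implicate $C$ of $R$, and a set $\Lambda_0$ of available clauses on $V$ such that:
\begin{enumerate}
\item $C$ has length $k$ and is false at~$t$.
\item On any set of at most $k-1$ variables of $V$, some model of $R$ agrees with~$t$.
\item The assignments to $V$ that satisfy $\Lambda_0$ are exactly $t$ and the models of~$R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $R$ that is not a conjunction of clauses of length less than $k$, and let $R'$ be the conjunction of its prime implicates of length less than~$k$. Let $t$ be pointwise minimal among the models of $R'$ that falsify~$R$. Since $R$ is the conjunction of its prime implicates of length at most $k$, one of these is false at $t$, and it has length~$k$. If (2) failed, $R$ would entail a clause of length less than $k$ that is false at $t$, which is impossible. In particular, $R$ is satisfiable.

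Let $\Lambda_0$ be the set of prime implicates of the formula whose models are $t$ and the models of~$R$. They all follow from $R$, so under (G) they are available. Under (H) we must also check that they are Horn. If $s$ is a model of $R$, then $s \land t$ is a model of the Horn formula $R'$ lying below $t$. So it is $t$ or a model of~$R$. Thus the models of $\Lambda_0$ are closed under conjunction.
\end{proof}

For a finite set $\Lambda$ of available clauses, let $\Lambda^*$ be the union of their gadgets, so that $\Lambda^* \vDash \Lambda$. Order the literals of each $E \in \Lambda$. Given a valuation $w$ of the public variables, let $\ell_w(E)$ be the first literal of $E$ that is true at $w$, or the first literal of $E$ if none is true. Let $w^*$ extend $w$ by using $g_{\ell_w(E)}$ on the gadget for each~$E$. Then $w^*$ satisfies the gadget of every clause that is true at~$w$.

A clause $D$ \emph{touches} $E \in \Lambda$ if it mentions a private variable of the gadget for~$E$. Let $U_w(D)$ consist of the public variables of $D$ and the variable of $\ell_w(E)$ for each $E$ that $D$ touches. The size of $U_w(D)$ is at most the length of~$D$.

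\begin{lemma}\label{lem:sim}
Suppose that $D$ is false at $w^*$ and touches only clauses that are true at~$w$. Then every model $v$ of $\Lambda$ that agrees with $w$ on $U_w(D)$ extends to a model of $\Lambda^*$ at which $D$ is false.
\end{lemma}
\begin{proof}
If $D$ touches $E$, then $\ell_w(E)$ is true at $v$, and we use $g_{\ell_w(E)}$ on the gadget for~$E$. On the other gadgets we use $g_{\ell_v(E)}$. The result satisfies $\Lambda^*$ and agrees with $w^*$ on the variables of~$D$.
\end{proof}

In the Horn case we use a binary tree. The underlying idea, that a deep tree cannot be evaluated with bounded memory, comes from the pebbling argument of Paterson and Hewitt~\cite{PatH}.

\begin{theorem}[Linear lower bound for bounded width]\label{thm:linshort}
If $\calF$ is finitely generated, Horn, and not IHS, then $\rho_\calF(n) = \Omega(n)$.
\end{theorem}
\begin{proof}
Take $R$, $V$, $t$, $C$, and $\Lambda_0$ from Lemma~\ref{lem:crit}. Because $C$ is Horn, we may write it as $C^- \lor \ell$, where $C^-$ consists of $k-1 \geq 1$ negative literals. Let $\lnot X$ be one of them. Take a new variable $Z$, and a new variable $Y_\tau$ for each binary string $\tau$ of length at most~$h$. Let $\Lambda$ consist of $\Lambda_0$ and the clauses
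\begin{align*}
& C^- \lor \lnot Z \lor Y_\sigma && (|\sigma| = h), \\
& Y_{\tau 0} \land Y_{\tau 1} \to Y_\tau && (|\tau| < h), \\
& C \lor \lnot Y_\emptyset.
\end{align*}
We call those in the first line \emph{leaf clauses}. All the clauses are available by Lemma~\ref{lem:avail}(2). Let $\Delta = \Lambda^*$, and let $S$ be $X \to Z$. There are $O(2^h)$ variables.

Extending $t$ by making $Z$ and all the $Y_\tau$ false gives a model of $\Lambda$, so $\Delta \nvDash R$. A model of $\Delta \cup \{S\}$ that falsified $R$ would extend $t$. It would make $X$ true, then $Z$, and then every $Y_\tau$, contradicting the last clause. Thus $\Delta, S \vDash R$.

For $|\sigma| = h$, let $w_\sigma$ extend $t$, make $Z$ true, and make $Y_\tau$ false exactly when $\tau$ is an initial segment of~$\sigma$. It satisfies every clause of $\Lambda$ except the leaf clause for~$\sigma$. Our test valuations are the $2^h$ valuations $w_\sigma^*$, each of which satisfies $S$ and falsifies~$R$.

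We claim that, on any set $U$ of at most $k$ public variables, $w_\sigma$ agrees with a model of~$\Lambda$. If $Z \notin U$, make $Z$ false. If $U$ contains $Z$ but no $Y_\tau$, then $|U \cap V| \leq k-1$. Replace $t$ by a model of $R$ that agrees with it on $U \cap V$, and make all the $Y_\tau$ true. In the remaining case $|U \cap V| \leq k-2$. Replace $t$ by a model of $R$ that agrees with it on $U \cap V$ and on the variable of~$\ell$. This model satisfies $C$ but not $\ell$, so it satisfies $C^-$ and hence all the leaf clauses. This proves the claim.

Let $D$ be a clause of length at most $k$ with $\Delta \vDash D$. By the claim and Lemma~\ref{lem:sim}, if $D$ is false at $w_\sigma^*$, then it touches the leaf clause for~$\sigma$. This happens for at most $k$ strings~$\sigma$. Each $L \in \Cn(\Delta)$ is a conjunction of at most $3^r$ such clauses, so $f(L) \leq 3^r k\, 2^{-h}$.

It remains to find an interval that $f$ omits. Let $[\tau]$ be the set of strings of length $h$ that extend~$\tau$. The value of any variable at $w_\sigma^*$ is determined by the membership of $\sigma$ in at most three sets $[\tau]$, because each clause of $\Lambda$ mentions at most three of the~$Y_\tau$. So the set of $\sigma$ at which an implication $T \in \calF$ is false is a Boolean combination of at most $3r$ such sets. Its indicator function is a sum of at most $2^{3r}$ products, each with at most $3r$ factors of the form $1_{[\tau]}$ or $1 - 1_{[\tau]}$. An intersection of sets $[\tau]$ is empty or is again of this form. Expanding the products, we see that $f(T)$ is a sum of $4^{3r}$ numbers from the set
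\[
\{0\} \cup \{\pm 2^{-i} : i \geq 0\}.
\]
This set is compact and countable, and hence so is the set of all such sums. Therefore the sums omit an open subinterval of $[0,1]$ whose length $\delta > 0$ depends only on~$r$. Lemma~\ref{lem:chain}(2) gives $K \geq \delta\, 2^h/(3^r k)$. Since $h$ is arbitrary and $\rho_\calF$ is nondecreasing, the theorem follows.
\end{proof}

The last lower bound needs no nonimplications. Lee~\cite{Lee} showed that, for $d \geq 3$, a minimal unsatisfiable set of clauses of length $d$ can have $\Omega(n^d)$ members. That result concerns inferences made in one step. We must also prevent intermediate consequences from replacing many premises at once.

\begin{theorem}[Polynomial lower bound]\label{thm:poly}
Suppose that $\calF$ is finitely generated and is not Horn, dual Horn, or bijunctive. If $\calF$ contains a clause of length $d \geq 2$, then $\rho_\calF(n) = \Omega(n^d)$.
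\end{theorem}
\begin{proof}
Take $R$, $V$, $t$, $C$, and $\Lambda_0$ from Lemma~\ref{lem:crit}, and let $N \geq 2$. For $1 \leq j \leq d$ and $1 \leq i \leq N$, take literals $b_{j,i}$ on distinct new variables. Choose their signs, depending only on $j$, so that the clauses
\[
M_\alpha = \lnot b_{1,\alpha_1} \lor \cdots \lor \lnot b_{d,\alpha_d} \qquad (\alpha \in \{1, \ldots, N\}^d)
\]
have the shape of the given clause of~$\calF$. With further new variables $Y_{j,i}$, let $\Lambda$ consist of $\Lambda_0$ and, for all $j$ and $1 \leq i \leq N$, the clauses
\[
C \lor Y_{j,0}, \qquad C \lor \lnot Y_{j,i-1} \lor b_{j,i} \lor Y_{j,i}, \qquad C \lor \lnot Y_{j,N}.
\]
These follow from $R$, so they are available. Let $\Delta$ consist of $\Lambda^*$ and all the~$M_\alpha$. It has $O(N)$ variables. It is satisfiable, as we see by taking a model of $R$ and making all the $b_{j,i}$ false. A model of $\Lambda$ that falsifies $R$ extends $t$, so it falsifies~$C$. For each $j$ it must then make some $b_{j,i}$ true, and so it falsifies some~$M_\alpha$. Thus $\Delta \vDash R$.

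Let $w_\alpha$ extend $t$, make $b_{j,i}$ true exactly when $i = \alpha_j$, and make $Y_{j,i}$ true exactly when $i < \alpha_j$. Then $w_\alpha$ satisfies $\Lambda$, and the test valuation $w_\alpha^*$ satisfies every member of $\Delta$ except~$M_\alpha$.

Let $D$ be a clause of length at most $k$ with $\Delta \vDash D$, and put $a = k(r+3)$. We claim that $D$ is false at every test valuation or at no more than $a^d$ of them. Let $W$ consist of the public variables of $D$ and all variables of the clauses that $D$ touches, so that $|W| \leq a$. Suppose that $D$ is false at $w_\alpha^*$, and let $U = U_{w_\alpha}(D)$. Then $U \subseteq W$.

\textbf{Case 1:} $U \subseteq V$. In a clause of $\Lambda \setminus \Lambda_0$, the literals on $V$ are those of $C$, which are false at~$t$. Hence $D$ touches only clauses of $\Lambda_0$, and its public variables lie in~$V$. Each variable of $D$ therefore has the same value at all test valuations, so $D$ is false at all of them.

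\textbf{Case 2:} $U \not\subseteq V$. Then $|U \cap V| \leq k-1$. Suppose that the variable of some $b_{j,\alpha_j}$ is not in~$U$. Alter $w_\alpha$ by making this literal false and replacing $t$ by a model of $R$ that agrees with it on $U \cap V$. The result satisfies $\Lambda$ and every $M_\beta$, and agrees with $w_\alpha$ on~$U$. Lemma~\ref{lem:sim} gives a model of $\Delta$ that falsifies $D$, a contradiction. So the variables of $b_{1,\alpha_1}, \ldots, b_{d,\alpha_d}$ all lie in~$W$. At most $a^d$ tuples $\alpha$ have this property, which proves the claim.

It follows that each member of $\Cn(\Delta)$ is false at every test valuation or at no more than $3^r a^d$ of them. In a $K$-derivation of $R$ from $\Delta$, consider the first implication that is false at every test valuation. There is one, since $R$ has this property, and it is not in~$\Delta$. By Lemma~\ref{lem:prop}(1), it follows propositionally from at most $K$ earlier implications. Each of the $N^d$ test valuations falsifies one of these, so $K \geq N^d/(3^r a^d)$.
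\end{proof}

\section{Four fragments}

In this section, we assemble the classification and apply it to the fragments that arise in Reverse Mathematics.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\calF$ or its dual satisfies (a), (b), or (c), then $\rho_\calF$ is bounded by Theorem~\ref{thm:upper}. Statement (3) follows from Theorems~\ref{thm:onestep} and~\ref{thm:poly}. Under the hypotheses of (4), we may assume by duality that $\calF$ contains $\calF_2$, and then Theorems~\ref{thm:onestep} and~\ref{thm:exp} apply.

Now suppose that neither $\calF$ nor its dual satisfies (a), (b), or~(c). If $\calF$ is Horn, then either it is finitely generated and not IHS, or it contains $\calF_2$ and is not double Horn. Theorem~\ref{thm:linshort} or~\ref{thm:linlong} gives a linear lower bound, and Theorem~\ref{thm:onestep} gives a linear upper bound. The dual Horn case is symmetric. If $\calF$ contains $\calF_3$, then $\rho_\calF(n) = \Theta(n)$ by Theorems~\ref{thm:upper} and~\ref{thm:linlong}. In every other case the hypotheses of (3) or (4) hold, because $\calF$ is not bijunctive. So $\rho_\calF$ is unbounded, and one of the mutually exclusive cases (2)--(4) applies.
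\end{proof}

\begin{corollary}[Fragments of $\calF_3$]\label{cor:four}
Let $\calF \subseteq \calF_3$ be a fragment. Then $\rho_\calF$ is bounded if and only if $\calF$ is one of $\calF_1$, $\calF_2$, $\calF_2^\partial$, and~$\calF_3$. For every other such fragment:
\begin{enumerate}
\item If $\calF$ is contained in $\calF_2$ or $\calF_2^\partial$, then $\rho_\calF(n) = \Theta(n)$.
\item If it is contained in neither, and its clauses have greatest length $k$, then $\rho_\calF(n) = \Theta(n^k)$.
\item If it is contained in neither, and has arbitrarily long clauses, then $\rho_\calF(n) = 2^{\Theta(n)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Such a fragment is tame. It is Horn exactly when it is contained in $\calF_2$, and it is bijunctive or IHS only when it equals~$\calF_1$. If it is finitely generated, its width is the greatest length of its clauses.
\end{proof}

In case (2), the fragment has only $O(n^k)$ formulas in $n$ variables. Thus a single inference must sometimes have as many premises as a fixed proportion of the whole language.

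\begin{example}
Rule (N) of~\cite{MSS} infers $B \not\strictif Z$ from $A \not\strictif X$, $A \land Z \strictif X$, and the formulas $A \strictif Y$ for the conjuncts $Y$ of~$B$. Its second premise has one more conjunct than its first. This extra conjunct cannot be avoided with boundedly many premises. Fix $p \geq 2$, and consider satisfiable theories and conclusions in $\calF_2$ with at most $p$ conjuncts. If the intermediate formulas obey the same limit, Corollary~\ref{cor:four} shows that $\Theta(n)$ premises are needed.

If they may have $p+1$ conjuncts, then $p+2$ premises suffice. Forward chaining with a fixed antecedent derives each entailed implication having at most $p+1$ conjuncts, using at most $p+1$ premises at a time. If $B \not\strictif Z$ is entailed, Lemma~\ref{lem:prop} supplies a hypothesis $A \not\strictif X$ with $\Delta, B \to Z \vDash A \to X$; the alternative $R = \bot$ is excluded by the all-true valuation. Then $\Delta \vDash A \land Z \to X$. The least model of $\Delta \cup \{A\}$ falsifies $X$, so it satisfies~$B$. Thus one use of rule (N) finishes the derivation.
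\end{example}

\begin{example}
Outside $\calF_3$, the two bounds in Theorem~\ref{thm:main}(3) can differ, and we have not determined the exact order in general. The lower bound cannot be replaced by $\Omega(n^k)$. For $k \geq 3$, add to $\calF_1$ the implication stating that an even number of $X_1, \ldots, X_k$ are true. The resulting fragment has width $k$ and satisfies~(G). A minimal set of premises in $n$ variables contains at most $n^2$ implications of $\calF_1$ and at most $n$ parity equations, since the latter must be linearly independent. Hence $\rho_\calF(n) = \Theta(n^2)$.
\end{example}

We end with the qualitative form of the result. A \emph{finite system} for $\calF$ is a finite set of sound rules, each with finitely many premises, whose premises and conclusions lie in $\calF$ and which are applied by substituting variables for variables. It is \emph{complete} if it derives every strict consequence in $\calF$ of every satisfiable subset of~$\calF$.

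\begin{corollary}[Finite systems]
A finitely generated fragment has a complete finite system if and only if it or its dual is bijunctive or IHS. In particular:
\begin{enumerate}
\item No finitely generated fragment containing $X \land Y \strictif Z$ has a complete finite system.
\item Suppose that a fragment is generated by finitely many s-formulas whose two sides are built from variables by $\land$ and~$\lor$. It has a complete finite system if and only if each of its implications is equivalent to a conjunction of implications of~$\calF_1$.
\end{enumerate}
\end{corollary}
\begin{proof}
A complete finite system bounds~$\rho_\calF$. Conversely, suppose that $\rho_\calF$ is bounded by~$K$. An inference with at most $K$ premises involves at most $(K+1)r$ variables, so there are finitely many sound ones up to renaming. They are complete for finite theories, and hence for all theories by the compactness theorem of~\cite{MSS}. The equivalence now follows from Theorem~\ref{thm:main}(1), since (b) and (c) fail for finitely generated fragments.

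For (1), neither $X \land Y \to Z$ nor its dual is bijunctive or IHS. In (2), every implication is true at both constant valuations, so each prime implicate has literals of both signs. For such a fragment, each of the conditions in the equivalence says that all prime implicates have shape~$(1,1)$.
\end{proof}

\end{document}
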